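# EXACT CONDITIONS FOR THE STANDARD NORMAL LIMIT OF THE WEIGHTED HELLINGER STATISTIC IN REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract.* Víšek proposed to judge an estimate of a linear regression model by the weighted Hellinger distance between kernel estimates of the density of residuals in two halves of the data. He proved that, at the true coefficients, the normalized distance is asymptotically standard normal for smooth densities and for bandwidths satisfying, among other conditions, $nc_n^4\to\infty$. We give a necessary and sufficient condition for this limit. It covers all square integrable densities, all bandwidths $c_n\to0$ and all bounded nonnegative kernels with at least cubic decay. For densities of bounded variation it reads $\int\min\{f,1/(nc_n)\}=o(\sqrt{c_n})$.

For bounded densities, kernels which in addition have bounded variation, and $n^{-2+\gamma}\le c_n\le n^{-\gamma}$, we obtain necessary and sufficient conditions also for estimated coefficients. The estimator has to be consistent and stable under rounding of the errors, but its error may be much larger than the bandwidth. Under conditions on the design, the moments and the rate of consistency, we verify stability for least squares, $M$-estimators, regression quantiles, LMS and LTS.

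**AMS Subject Classification:** 62J05, 62J20, 62G10, 60F05.

**Key words and phrases:** Weighted Hellinger distance, kernel estimate, residuals, robust regression, small bandwidth.

## INTRODUCTION

Different robust methods applied to the same data may return very different regression planes, and one then needs a rule for rejecting some of them. Víšek [19] suggested splitting the data into two halves, estimating the density of residuals in each, and comparing the two estimates by a weighted Hellinger distance. To use this rule we have to know when its normal critical values are correct.

The main theorem of [19] gives sufficient conditions at the true coefficients. The density has a bounded second derivative, the integration is restricted to intervals $(-a_n,a_n)$ on which the density is not too small, and $nc_n^4/a_n^2\to\infty$. A result for $\sqrt n$-consistent estimators and a related quadratic statistic is stated there with a sketch of proof. It does not cover the Least Median of Squares (LMS), which is used in the examples of [19] and converges at the rate $n^{-1/3}$ (Davies [5], Kim and Pollard [11]).

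Let us recall what is known about related statistics. Beran [3] and Su and White [18] treat Hellinger distances on sets where the density stays away from zero. The theory of the $L^2$-distance goes back to Bickel and Rosenblatt [4] and Hall [8]. For directly observed samples it reaches the condition $n^2c_n\to\infty$; see Jammalamadaka and Janson [9] and, for two samples, Li and Yuan [15]. For residuals the results known to us are narrower. Lee and Na [14], Bachmann and Dette [1] and Lagnoux et al. [12] study autoregression, and the theorem of [12] for the stable case asks for a bounded second derivative and $nc_n^4\to\infty$. There the statistic computed from residuals is shown to be close to the one computed from errors. Such closeness can fail once the estimation error exceeds the bandwidth. Two-sample tests based on distribution functions of residuals are given by Mora and Neumeyer [16].

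In this paper the sufficient conditions are replaced by exact ones. Theorem 1 does so at the true coefficients, for every square integrable density and without truncation. Theorem 2 does so for estimated coefficients, when the density is bounded, the kernel has bounded variation and $n^{-2+\gamma}\le c_n\le n^{-\gamma}$. It applies to consistent estimators which are almost determined by suitably rounded errors, and Theorem 3 gives conditions under which the usual robust estimators are of this kind.

The normal limit of the quadratic part of the statistic at the true coefficients is essentially known from the papers above. What we add is a two-sided analysis of the non-quadratic part, and the treatment of estimators whose error exceeds the bandwidth. One consequence concerns LMS. In the setting of Example 2 no bandwidth in the above range makes the statistic of [19] asymptotically standard normal, whereas a corrected statistic has this limit exactly when $nc_n^{3/2}\to0$.

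## 1. TEST STATISTICS

Consider the model
$$Y_i=X_i^T\beta^0+e_i,\qquad i=1,\dots,2n,$$
where the errors are independent, with a fixed distribution $F$ and density $f$. The carriers $X_i\in\mathbb R^p$ are deterministic and may depend on $n$. The dimension $p$ is fixed and the design matrix $X$ has rank $p$. Put
$$\delta_i=X_i^T(\beta-\beta^0),\qquad r_i=Y_i-X_i^T\beta=e_i-\delta_i,\qquad |t|_n^2=\frac1{2n}\sum_i(X_i^Tt)^2 .$$
The halves are $I_1=\{1,\dots,n\}$ and $I_2=\{n+1,\dots,2n\}$. Let $s_i=1$ on $I_1$ and $s_i=-1$ on $I_2$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\mathbb R)$, and $\|U\|_{(q)}=(E|U|^q)^{1/q}$. Integration over $e_i$ alone is denoted by $E_i$. Constants $C$ do not depend on $n$ or $\beta$.

Throughout the paper $\|f\|<\infty$, the bandwidth $c=c_n$ tends to zero, and the kernel $w$ is a probability density with
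$$w(t)\le C(1+|t|)^{-3}.\tag{1.1}$$
For $k=1,2$ define
$$W_i(y)=w\Big(\frac{y-r_i}{c}\Big),\qquad A_k=\sum_{i\in I_k}W_i,\qquad \mu_k=EA_k,\qquad \hat f_k=\frac{A_k}{nc},$$
and let $\hat f=(\hat f_1+\hat f_2)/2$. The statistic of [19], without truncation, is
$$H_n(\beta)=n\int\big(\hat f_1^{1/2}-\hat f_2^{1/2}\big)^2\hat f\,dy,\qquad \mathscr H_n(\beta)=\frac{H_n(\beta)-m_n}{\Delta_n},$$
where, with $K(z)=\int w(t)w(t+z)\,dt$,
$$m_n=\frac{\|w\|^2}{2c},\qquad \Delta_n^2=\frac{\sigma^2}{c},\qquad \sigma^2=\frac12\|f\|^2\|K\|^2 .$$

The identity $2(\sqrt a-\sqrt b)^2(a+b)=(a-b)^2+(\sqrt a-\sqrt b)^4$ gives
$$H_n=\frac n4\|\hat f_1-\hat f_2\|^2+Q_n,\qquad Q_n(\beta)=\frac n4\int\big(\hat f_1^{1/2}-\hat f_2^{1/2}\big)^4dy .$$
Since $Q_n$ is observable, we may also use the corrected statistic
$$\mathscr H_n^*(\beta)=\mathscr H_n(\beta)-Q_n(\beta)/\Delta_n .\tag{1.2}$$
It is the untruncated form of the $L^2$-statistic in Lemma 5 of [19].

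Two deterministic functions of $\beta$ will govern the limits. The first one is
$$D_n(\beta)=\frac n4\|E\hat f_1-E\hat f_2\|^2 .$$
For the second one put $R_i=W_i^2/(W_i+\mu_k)$ for $i\in I_k$, with $0/0=0$, and
$$\Psi_k=\sum_{i\in I_k}ER_i^2+\Big(\sum_{i\in I_k}ER_i\Big)^2,\qquad N_n(\beta)=\frac1c\int(\Psi_1+\Psi_2)\,dy .$$
One may think of $N_n$ as the effective number of windows of width $c$ occupied by the residuals. In $D_n(\hat\beta)$ and $N_n(\hat\beta)$ the estimator is substituted after the expectations have been taken.

## 2. ASYMPTOTIC DISTRIBUTION OF TEST STATISTICS

**THEOREM 1.** *Let $\|f\|<\infty$, $c_n\to0$, and let (1.1) hold.*

(a) *$\mathscr H_n(\beta^0)$ is asymptotically $N(0,1)$ if and only if*
$$N_n(\beta^0)=o(n\sqrt{c_n}).\tag{2.1}$$
*This condition implies $nc_n^{3/2}\to\infty$. If $f$ has bounded variation, it is equivalent to*
$$\int\min\Big\{f(y),\frac1{nc_n}\Big\}dy=o(\sqrt{c_n}).\tag{2.2}$$

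(b) *If $nc_n\to\infty$, then $\Delta_n^{-1}\{H_n(\beta^0)-EH_n(\beta^0)\}$ is asymptotically $N(0,1)$, whether or not (2.1) holds.*

The proof needs two known results and four lemmas.

**ASSERTION 1** (de Jong [10], Proposition 3.2). *Let $\zeta_{ij}=\zeta_{ji}$ be functions of $(e_i,e_j)$, depending on $n$, with $E_i\zeta_{ij}=E_j\zeta_{ij}=0$. Suppose that the variance of $\sum_{i<j}\zeta_{ij}$ tends to $\sigma^2>0$ and that the sums over distinct indices*
$$\sum E\zeta_{ij}^4,\qquad\sum E\zeta_{ij}^2\zeta_{ik}^2,\qquad\sum|E\zeta_{ij}\zeta_{jk}\zeta_{kl}\zeta_{li}|$$
*tend to zero. Then $\sum_{i<j}\zeta_{ij}$ is asymptotically $N(0,\sigma^2)$.*

**ASSERTION 2** (Rosenthal–Burkholder inequality; Pinelis [17], Theorem 4.1). *For martingale differences $d_i$ with values in a separable Hilbert space and $q\ge2$,*
$$E\Big|\sum d_i\Big|^q\le C_q\Big\{E\Big(\sum E(|d_i|^2\mid\mathcal F_{i-1})\Big)^{q/2}+\sum E|d_i|^q\Big\}.$$

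**LEMMA 1.** *Let $W_1,\dots,W_n$ be independent, bounded and nonnegative. Let $A=\sum W_i$, $\mu=EA$, and define $R_i$ and $\Psi$ as above. Then for every real $x$*
$$E(\sqrt A-\sqrt\mu)^4\le C\Psi,\qquad \Psi\le CE(\sqrt A-x)^4+C\sum(EW_i)^2,$$
*with an absolute constant $C$.*

**Proof.** The case $\mu=0$ is trivial, and by homogeneity we may take $\mu=1$. The function $\phi(u)=u^2/(1+u)$ is convex, increasing and superadditive on $[0,\infty)$, and
$$\phi(u)\le\min(u,u^2),\qquad\phi(2u+2v)\le8\phi(u)+8\phi(v).$$
Moreover $R_i=\phi(W_i)$, and the ratio of $(\sqrt a-1)^4$ to $\phi((a-1)^2)$ lies between two positive constants for $a\ge0$.

Let $A'=\sum W_i1_{\{W_i\le1\}}$ and $A''=A-A'$. Then
$$E\phi((A-1)^2)\le8E(A'-EA')^4+8\operatorname{Var}A''\le C\Psi,$$
because $W_i^2\le2R_i$ when $W_i\le1$, and $W_i\le2R_i$ otherwise. This is the first inequality.

Let $\tilde W_i$ be independent copies, with sum $\tilde A$. The function $b\mapsto(\sqrt a-\sqrt b)^4$ is convex, so
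$$E(\sqrt A-1)^4\le E\big(\sqrt A-\sqrt{\tilde A}\big)^4\le16E(\sqrt A-x)^4 .$$
Hence $E\phi((A-\tilde A)^2)\le CE(\sqrt A-x)^4$. The differences $W_i-\tilde W_i$ are symmetric. Jensen's inequality, applied first to their signs and then to the $\tilde W_i$, gives
$$E\phi((A-\tilde A)^2)\ge E\phi\Big(\sum(W_i-\tilde W_i)^2\Big)\ge E\phi\Big(\sum(W_i-EW_i)^2\Big).$$
Therefore
$$E\phi\Big(\sum W_i^2\Big)\le CE(\sqrt A-x)^4+8\sum(EW_i)^2 .$$
By superadditivity the left-hand side is at least $\sum E\phi(W_i^2)\ge\sum ER_i^2$. By Jensen's inequality it is also at least $\phi(\sum ER_i)\ge\frac12(\sum ER_i)^2$, since $R_i\le W_i^2$ and $\sum ER_i\le1$. ∎

**LEMMA 2.** *For all $\beta$ we have $N_n(\beta)\ge C^{-1}\min(n,1/c)$. If $f$ has bounded variation, $J_n$ is the integral in (2.2) and $\tau=c+|\beta-\beta^0|_n$, then*
$$N_n(\beta)/n\le C(J_n+\tau),\qquad J_n\le C(N_n(\beta)/n+\tau).$$

**Proof.** Fix a half and omit its index. Put $v=\sum EW_i^2$ and $\nu=\sum EW_i^4$, so that $\nu\le Cv$ and $v\le C\mu$. We claim that
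$$C^{-1}\frac{\nu^2}{\mu+\mu^2}\le\Psi\le C\min(1,v).\tag{2.3}$$
Indeed, $R_i\ge C^{-1}W_i^2/(1+\mu)$ gives $\Psi\ge C^{-1}(\nu+v^2)/(1+\mu)^2$, which implies the lower bound. The upper bound follows from $\sum ER_i\le\min(\mu,v/\mu)\le\min(\sqrt v,C)$ and $\sum ER_i^2\le\min(v,C\sum ER_i)$.

Now $\int\nu=nc\int w^4$, $\int\mu=nc$ and $\int\mu^2\le(nc)^2\|f\|^2$. The Schwarz inequality and (2.3) yield $\int\Psi\ge C^{-1}\min(nc,1)$, which is the first claim.

The densities $p_1=\mu/(nc)$ and $p_4=\nu/(nc\int w^4)$ are mixtures of translates of $f$, with mean absolute shift at most $C\tau$. If $f$ has bounded variation, both are within $C\tau$ of $f$ in $L^1$. By (2.3),
$$\Psi/(nc)\le C\min\{p_1,1/(nc)\},$$
and the reverse inequality, with another constant, holds where $p_4\ge p_1/2$. The integral of $p_1$ over the remaining set is at most $2\|p_1-p_4\|_1\le C\tau$. Integration completes the proof. ∎

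Put
$$G=\sqrt{A_1}-\sqrt{\mu_1}-\sqrt{A_2}+\sqrt{\mu_2},\qquad S(\beta)=\frac1c\int G^4dy .$$
The triangle inequality in $L^4$ and $(\sqrt{\mu_1}-\sqrt{\mu_2})^4\le(\mu_1-\mu_2)^2$ show that
$$\Big|Q_n^{1/4}-\Big(\frac S{4nc}\Big)^{1/4}\Big|\le D_n^{1/4}.\tag{2.4}$$

**LEMMA 3.** *Uniformly in $\beta$, $\|S-ES\|_{(q)}\le C_q\sqrt n$ for $q\ge2$. On the event $|S-ES|\le n^{3/5}$ we have*
$$S\le CN_n+o(n\sqrt c),\qquad N_n\le CS+o(n\sqrt c),\tag{2.5}$$
*where the remainders are deterministic and uniform in $\beta$.*

**Proof.** Assertion 2 gives $\|A_k-\mu_k\|_{(q)}\le C_q(\mu_k^{1/2}+\mu_k^{1/q})$. Since
$$|\sqrt A-\sqrt\mu|\le\min\{|A-\mu|/\sqrt\mu,\ |A-\mu|^{1/2}\},$$
we obtain $\|G(y)\|_{(q)}\le C_q$ for all $y$.

Let $G_i$ and $S_i$ be obtained by deleting $W_i$ from its sum, the $\mu_k$ being unchanged. They do not depend on $e_i$, and $|G-G_i|\le\sqrt{W_i}$. Hence
$$|G^4-G_i^4|\le C(1+|G_i|)^3\sqrt{W_i}.$$
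Minkowski's inequality, conditionally on $e_i$, gives $\|S-S_i\|_{(q)}\le C_q\int\sqrt w$, which is finite by (1.1). Thus the differences of the Doob martingale of $S$ have bounded $q$-th moments, and Assertion 2 gives the first claim.

The halves are independent and $c^{-1}\int\sum(EW_i)^2\le2nc\|f\|^2$. So Lemma 1 yields $ES\le CN_n$ and $N_n\le C(ES+nc)$. By Lemma 2, $N_n+n\sqrt c\ge C^{-1}n^{2/3}$. Therefore $n^{3/5}=o(N_n+n\sqrt c)$, and (2.5) follows. ∎

We turn to the quadratic part. Put $\xi_i=W_i/c$, $g_i=E\xi_i$, $\eta_i=\xi_i-g_i$, $\bar g=n^{-1}\sum s_ig_i$ and
$$k_{ij}=\langle\xi_i,\xi_j\rangle=\frac1cK\Big(\frac{r_i-r_j}c\Big),\qquad\zeta_{ij}=\frac{\sqrt c}{2n}s_is_j\langle\eta_i,\eta_j\rangle,$$
$$V(\beta)=\sum_{i<j}\zeta_{ij},\qquad L(\beta)=\frac12\sum_is_i\langle\eta_i,\bar g\rangle .$$
The number $M=\|g_i\|_\infty$ depends neither on $i$ nor on $\beta$. For every $a>0$ we have $M\le a+c^{-1/2}\|w\|\,\|f1_{\{f>a\}}\|$, so $M=o(c^{-1/2})$. Also $M\le\|f\|_\infty$. As $\xi_i$ is a probability density,
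$$|\langle\eta_i,\eta_j\rangle-k_{ij}|\le3M,\qquad E\langle\eta_i,u\rangle^2\le M\|u\|^2\quad(u\in L^2).\tag{2.6}$$
The diagonal terms of $\frac n4\|\hat f_1-\hat f_2\|^2$ add up to $m_n$. Expanding the other terms we get
$$\Delta_n\mathscr H_n^*=\frac1{4n}\sum_{i\ne j}s_is_jk_{ij}=c^{-1/2}V+L+D_n+O(M).\tag{2.7}$$

**LEMMA 4.** *Let $\beta_n$ be deterministic and $|\beta_n-\beta^0|_n\to0$. Then $EV^2(\beta_n)\to\sigma^2$. If $n^2c\to\infty$, then $V(\beta_n)$ is asymptotically $N(0,\sigma^2)$.*

**Proof.** The density $\varphi$ of $e_1-e_2$ is bounded and continuous, and $\varphi(0)=\|f\|^2$. We have
$$cEk_{ij}^2=\int K^2(z)\varphi(cz+\delta_i-\delta_j)\,dz .$$
For each $\varepsilon>0$ the proportion of pairs with $|\delta_i-\delta_j|>\varepsilon$ tends to zero. Together with (2.6) this gives the limit of the variance. Using also $\|\eta_i\|^2\le C/c$, we obtain
$$|\zeta_{ij}|\le\frac C{n\sqrt c},\qquad E_j\zeta_{ij}^2\le\frac{CM}{n^2},\qquad E\zeta_{ij}^2\le\frac C{n^2}.\tag{2.8}$$
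So the first two sums in Assertion 1 are $O(1/(n^2c))$ and $O(M/n)$.

Regard $\zeta_{ij}$ as an integral operator on $L^2(F)$. Its Hilbert–Schmidt norm is at most $C/n$. By (2.6) and duality, $\|E\eta_iu(e_i)\|^2\le MEu^2(e_i)$, so its operator norm is at most $\sqrt cM/(2n)$. Each expectation in the third sum is the trace of a product of four such operators. That sum is therefore $O(cM^2)=o(1)$. ∎

We shall use the following observation.

(∗) *If $U_n$ is asymptotically $N(0,1)$ and $P(U_n'\ge0)\to1$, then $U_n+U_n'$ is asymptotically $N(0,1)$ if and only if $U_n'=o_p(1)$.*

For the necessity, note that $E\{\arctan(U_n+U_n')-\arctan U_n\}\to0$ and that $U_n$ is bounded in probability.

**Proof of Theorem 1.** At $\beta^0$ we have $L=D_n=0$. By (1.2), (2.4) and (2.7),
$$\mathscr H_n(\beta^0)=\frac V\sigma+\frac S{4\sigma n\sqrt c}+o(1),\tag{2.9}$$
with a deterministic bound on the remainder. By Lemma 3, (2.5) holds with probability tending to one.

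Suppose (2.1) holds. Then $nc^{3/2}\to\infty$ by Lemma 2, so Lemma 4 applies. Also $S=o_p(n\sqrt c)$ by (2.5), and the normal limit follows.

Conversely, let $\mathscr H_n(\beta^0)$ be asymptotically $N(0,1)$. Since $EV^2$ is bounded, $S=O_p(n\sqrt c)$, and so $N_n=O(n\sqrt c)$. Lemma 2 now forces $\liminf nc^{3/2}>0$. Thus $V/\sigma$ is asymptotically $N(0,1)$, and (∗) gives $S=o_p(n\sqrt c)$. By (2.5) this implies (2.1). The equivalence with (2.2) follows from Lemma 2 with $\tau=c$.

Finally, by Lemma 3 the variance of the second term in (2.9) is $O(1/(nc))$. This proves (b). ∎

**Remark 1.** Theorem 1 contains Theorem 1 of [19]. Assumptions (ii)(c) and (iii) there imply (1.1) and
$$\tau_n:=c^{-1}\int_{|y|>a_n}EW_1^2\,dy=o(\sqrt c),$$
and (ii)(d) gives $a_n=o(\sqrt n\,c^2)$. By (2.3), $N_n(\beta^0)\le C(a_n/c+n\tau_n)=o(n\sqrt c)$. The integrand of $H_n$ is at most $\frac12(\hat f_1-\hat f_2)^2$, so the part removed by truncation has mean at most $\tau_n/c=o(\Delta_n)$. The divisors $n-1$ and $2n-1$ used in [19] only multiply $H_n$ by $1+O(1/n)$. ∎

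In practice $\beta^0$ is replaced by an estimator. We shall not compare $H_n(\hat\beta)$ with $H_n(\beta^0)$. Instead we show that rounded errors carry almost no information about $V$, while they almost determine the usual estimators.

**DEFINITION.** An estimator $\hat\beta$ is *stable* (for the bandwidths $c_n$) if there are $\gamma>0$, Borel maps $\pi_n$ from $\mathbb R$ to a Euclidean space, and Borel functions $\beta^*$ of $\pi_n(e_1),\dots,\pi_n(e_{2n})$ such that

(S1) the atoms of the law of $\pi_n(e_1)$ having mass at least $c_nn^\gamma$ carry total mass $1-O(n^{-\gamma})$;

(S2) $P(|\hat\beta-\beta^*|_n\le c_nn^{-\gamma})\to1$.

The objects $\pi_n$ and $\beta^*$ serve only in proofs and may depend on $F$ and $\beta^0$. The device is related to Le Cam's discretization of estimators [13], and in spirit to the distinction between noise stability and noise sensitivity of Benjamini et al. [2].

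**THEOREM 2.** *Let $f$ be bounded, let $w$ satisfy (1.1) and have bounded variation, and let*
$$n^{-2+\gamma}\le c_n\le n^{-\gamma}\quad\text{for some }\gamma>0.\tag{2.10}$$
*Let $\hat\beta$ be stable and $|\hat\beta-\beta^0|_n=o_p(1)$. Then*
$$\mathscr H_n^*(\hat\beta)=Z_n+(1+o_p(1))\,D_n(\hat\beta)/\Delta_n,\tag{2.11}$$
*where $Z_n$ is asymptotically $N(0,1)$. Moreover:*

(a) *$\mathscr H_n^*(\hat\beta)$ is asymptotically $N(0,1)$ if and only if $D_n(\hat\beta)=o_p(c_n^{-1/2})$.*

(b) *$\mathscr H_n(\hat\beta)$ is asymptotically $N(0,1)$ if and only if $D_n(\hat\beta)=o_p(c_n^{-1/2})$ and $N_n(\hat\beta)=o_p(n\sqrt{c_n})$.*

(c) *The quantity $\|\hat f\|^2-m_n/n$, computed at $\hat\beta$, tends to $\|f\|^2$ in probability. Hence it may replace $\|f\|^2$ in the normalization in* (a) *and* (b).

In the next two lemmas the assumptions of Theorem 2 are in force. Decreasing $\gamma$, we may use the same $\gamma\le1$ in (2.10), (S1) and (S2). Put $b=n^{-\gamma/2}$. Then $n^{-1/2}$, $1/(n\sqrt c)$ and $\sqrt c$ are all at most $b$.

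Adapting a notation of Erdős et al. [6], write $U\prec a$ if $\|U\|_{(q)}\le C_{q,\varepsilon}n^\varepsilon a$ for all $q\ge2$ and $\varepsilon>0$, uniformly in all indices and parameters. This relation is preserved by conditional expectations, and such bounds may be added and multiplied. By Markov's inequality, polynomially many bounds $|U|\le n^\varepsilon a$ then hold simultaneously with probability tending to one. Assertion 2 with large $q$ shows that, for at most $2n$ martingale differences,
$$|d_i|\prec a,\quad\sum E(|d_i|^2\mid\mathcal F_{i-1})\prec v^2\quad\Longrightarrow\quad\Big|\sum d_i\Big|\prec a+v.\tag{2.12}$$

**LEMMA 5.** *We have $V\prec1$ and $L\prec1+D_n^{1/2}$. If $|\beta-\beta'|_n\le2cn^{-\gamma}$, then $V(\beta)-V(\beta')\prec b$.*

**Proof.** The summands of $L$ are independent and bounded, and by (2.6) their variances add up to at most $CD_n$. So the bound on $L$ follows from (2.12).

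Consider any functions $\chi_{ij}$ of $(e_i,e_j)$ with
$$E_i\chi_{ij}=E_j\chi_{ij}=0,\qquad|\chi_{ij}|\le Cb,\qquad E_i\chi_{ij}^2+E_j\chi_{ij}^2\le Cn^{-2}.\tag{2.13}$$
Let $\Theta_i$ be the sum of $\chi_{ij}$ over some set of indices $j\ne i$. Then
$$\Theta_i\prec b,\qquad E_i\Theta_i^2\prec n^{-2}+\sum_jE\chi_{ij}^2 .\tag{2.14}$$
The first bound is (2.12), with $e_i$ included in the initial $\sigma$-field. The second is (2.12) for the independent centred elements $\chi_{ij}(\cdot,e_j)$ of $L^2(F)$, whose norms are at most $C/n$. One more application of (2.12), to the differences $\sum_{j<i}\chi_{ij}$, gives
$$\sum_i\sum_{j<i}\chi_{ij}\prec b+\Big(\sum_{i\ne j}E\chi_{ij}^2\Big)^{1/2}.$$
By (2.8) we may take $\chi_{ij}=\zeta_{ij}$, and so $V\prec1$.

We may also take $\chi_{ij}=\zeta_{ij}(\beta)-\zeta_{ij}(\beta')$. Up to the factor $\pm\sqrt c/(2n)$, this is the double centring of $k_{ij}(\beta)-k_{ij}(\beta')$, and centring does not increase the second moment. Put $u_{ij}=(X_i-X_j)^T(\beta-\beta')/c$. Since $K$ has bounded variation,
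$$E\chi_{ij}^2\le Cn^{-2}\|K(\cdot+u_{ij})-K\|^2\le Cn^{-2}|u_{ij}| .$$
The sum of these bounds is at most $C|\beta-\beta'|_n/c\le Cb^2$. ∎

Let $\mathcal G_i$ be generated by $\pi_n(e_1),\dots,\pi_n(e_i)$, and let $\mathcal G=\mathcal G_{2n}$.

**LEMMA 6.** *Fix a real $t$ and put $\Phi(\beta)=E(e^{\mathrm itV(\beta)}\mid\mathcal G)$. Then $\Phi(\beta)-E\Phi(\beta)\prec b$.*

**Proof.** Let $P_i$ denote conditional expectation given $\pi_n(e_i)$ and all $e_j$, $j\ne i$. Let $B_1,B_2,\dots$ be the preimages of the atoms in (S1), and let $B_0$ be the rest of the line. We have $k_{ij}\ge0$, $E_ik_{ij}\le C$ and $E_jk_{ij}^2\le C/c$. Therefore
$$E(P_ik_{ij})^2\le E\,k_{ij}^21_{B_0}(e_i)+E\sum_{l\ge1}\frac{\{E_ik_{ij}1_{B_l}(e_i)\}^2}{F(B_l)}\le\frac{CF(B_0)}c+\frac C{cn^\gamma}\le\frac{Cb^2}c .$$
By (2.6), and since $c\le b^2$, it follows that $E(P_i\zeta_{ij})^2\le Cb^2/n^2$.

Put $\Theta_i=\sum_{j\ne i}\zeta_{ij}$. Both $\zeta_{ij}$ and $P_i\zeta_{ij}$ satisfy (2.13). Thus (2.14) gives
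$$\Theta_i\prec b,\qquad E_i\Theta_i^2\prec1/n,\qquad E_i(P_i\Theta_i)^2\prec b^2/n .$$
By Hölder's inequality, for every integer $m\ge2$,
$$E_i\Theta_i^4\le(E_i\Theta_i^2)^{1-1/m}(E_i\Theta_i^{2m+2})^{1/m}\prec n^{-1+1/m}b^2 .$$
Hence $E_i\Theta_i^4\prec b^2/n$.

The variable $V-\Theta_i$ does not depend on $e_i$. So $\Gamma_i=P_ie^{\mathrm itV}-e^{\mathrm it(V-\Theta_i)}$ satisfies
$$|\Gamma_i|\le|t|\,|P_i\Theta_i|+t^2P_i(\Theta_i^2).$$
Consequently $\Gamma_i\prec b$ and $E_i|\Gamma_i|^2\prec b^2/n$. For the same reason, the martingale differences of $\Phi$ with respect to $(\mathcal G_i)$ are
$$d_i=E(\Gamma_i\mid\mathcal G_i)-E(\Gamma_i\mid\mathcal G_{i-1}).$$
Thus $d_i\prec b$ and $E(|d_i|^2\mid\mathcal G_{i-1})\le E(E_i|\Gamma_i|^2\mid\mathcal G_{i-1})\prec b^2/n$. Now apply (2.12). ∎

**Proof of Theorem 2.** Since $w$ has bounded variation,
$$\|\xi_i(\beta)-\xi_i(\beta')\|^2\le Cc^{-2}\sqrt n\,|\beta-\beta'|_n,$$
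and the same holds for $g_i$. Also $\|\xi_i\|^2,\|g_i\|^2\le C/c\le Cn^2$, and $\int(\sqrt u-\sqrt v)^4\le\|u-v\|^2$ for nonnegative functions $u,v$. Hence there is a constant $a>4$ such that, for large $n$, each of $V$, $L$, $D_n$, $S$ and $ES$ changes by at most $1/n$ when $\beta$ moves by at most $n^{-a}$ in $|\cdot|_n$. Choose an $n^{-a}$-net of the ball $|\beta-\beta^0|_n\le1$ with at most $(3n^a)^p$ points. The bounds of Lemmas 3, 5 and 6, with an extra factor $n^\varepsilon$, hold simultaneously on the net with probability tending to one.

Let $\beta'$ and $\beta''$ be the points of the net nearest to $\hat\beta$ and $\beta^*$, respectively. By (S2), $|\beta'-\beta''|_n\le2cn^{-\gamma}$ with probability tending to one. So Lemma 5 gives $V(\hat\beta)=V(\beta'')+o_p(1)$. The point $\beta''$ is $\mathcal G$-measurable, and by Lemma 6
$$E(e^{\mathrm itV(\beta'')}\mid\mathcal G)=\Phi(\beta'')=E\Phi(\beta)\big|_{\beta=\beta''}+o_p(1).$$
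Lemma 4 holds for every deterministic sequence. Hence $E\Phi(\beta)\to e^{-t^2\sigma^2/2}$ uniformly on any sequence of balls shrinking to $\beta^0$. Since $|\beta''-\beta^0|_n=o_p(1)$, taking expectations shows that $V(\hat\beta)$ is asymptotically $N(0,\sigma^2)$.

By Lemma 5, with probability tending to one,
$$|L(\hat\beta)|\le n^{\gamma/8}\big(1+D_n(\hat\beta)^{1/2}\big)\le n^{-\gamma/8}D_n(\hat\beta)+2n^{3\gamma/8},$$
and $n^{3\gamma/8}=o(\Delta_n)$. Now (2.7) gives (2.11), and (∗) gives (a).

By (1.2), (2.11) and (∗), $\mathscr H_n(\hat\beta)$ is asymptotically $N(0,1)$ if and only if both $D_n(\hat\beta)$ and $Q_n(\hat\beta)$ are $o_p(c^{-1/2})$. Given the first condition, (2.4) shows that the second one means $S(\hat\beta)=o_p(n\sqrt c)$. With probability tending to one, $|S-ES|\le n^{3/5}$ on the whole ball. So (2.5) holds at $\hat\beta$, and (b) follows.

Finally, $\|\hat f\|^2-m_n/n=(4n^2)^{-1}\sum_{i\ne j}k_{ij}$. The second equality in (2.7) and Lemma 5 remain valid when all $s_i$ are replaced by 1 and $D_n$ is read as $\frac n4\|\bar g\|^2$. They show that our quantity equals $\|(2n)^{-1}\sum g_i\|^2+o_p(1)$, uniformly on the ball. Translation is continuous in $L^2$ and $|\hat\beta-\beta^0|_n=o_p(1)$. This proves (c). ∎

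It remains to verify stability. Let $|r|_{(1)}\le\dots\le|r|_{(2n)}$ be the ordered absolute residuals, and let $h=h_n$ satisfy $h/(2n)\to\alpha\in(0,1)$. The LMS-estimator minimizes $|r|_{(h)}$, and the Least Trimmed Squares (LTS) estimator minimizes $\sum_{j\le h}|r|_{(j)}^2$. A regression quantile minimizes $\sum r_i(\alpha-1_{\{r_i<0\}})$. In these three cases we assume that, with probability tending to one, $\hat\beta$ is the lexicographically smallest minimizer.

**THEOREM 3.** *Let $f$ be bounded, let (2.10) hold, and let $0<\kappa\le1/2$.*

(i) *An estimator is stable if*
$$\Big|\hat\beta-\beta^0-(X^TX)^{-1}\sum X_i\psi(e_i)\Big|_n=O_p(c_nn^{-\kappa})$$
*for some $\psi$ with $E\psi(e_1)=0$ and $E\psi^2(e_1)<\infty$. This covers least squares when the errors have zero mean and finite variance. With $\psi=0$ it covers every estimator with $|\hat\beta-\beta^0|_n=O_p(n^{-1/2})$, provided $c_n\ge n^{-1/2+\kappa}$.*

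*Suppose further that the carriers are bounded, that the eigenvalues of $X^TX/n$ stay away from zero, and that $\hat\beta-\beta^0=O_p(n^{-\kappa})$. Then $\hat\beta$ is stable also in the following cases.*

(ii) *It solves $\sum X_i\psi(r_i)=0$, where $\psi$ is Lipschitz and continuously differentiable outside a finite set, $E\psi(e_1)=0$, $E\psi^2(e_1)<\infty$, $E\psi'(e_1)\ne0$, and $E|e_1|^a<\infty$ for some $a>0$.*

(iii) *It is a regression quantile, the LMS-estimator or the LTS-estimator.*

For LTS we shall need one more known result.

**ASSERTION 3** (Esseen [7]). *A random vector in $\mathbb R^p$ with characteristic function $\chi$ lies in any given cube of side $\rho$ with probability at most $C_p\rho^p\int_{|s|\le1/\rho}|\chi(s)|\,ds$.*

**Proof of Theorem 3.** We begin with a fact about rounding. Let $E|U|^a\le C$, $\lambda>0$ and $\ell=cn^\lambda$. The atoms of $\lfloor U/\ell\rfloor$ of mass less than $cn^\gamma$ carry total mass at most
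$$(2n^{\gamma/a}/\ell+2)\,cn^\gamma+P(|U|>n^{\gamma/a}).$$
This is $O(n^{-\gamma})$ for all sufficiently small $\gamma$. So such a rounding satisfies (S1).

(i) Round $\psi(e_i)$ with $\lambda=1/4$ and put
$$\beta^*=\beta^0+(X^TX)^{-1}\sum X_iE(\psi(e_i)\mid\mathcal G).$$
The variables $\psi(e_i)-E(\psi(e_i)\mid\mathcal G)$ are independent, centred and bounded by $\ell$. Their least squares fit has mean squared $|\cdot|_n$-norm at most $p\ell^2/(2n)$. Since $\ell/\sqrt n=cn^{-1/4}$, (S2) follows.

In the remaining cases write $t=\beta-\beta^0$ and $\mathcal N=\{|t|\le n^{-\kappa/2}\}$. Let $\epsilon=Cn^{-\kappa/2}$ bound all $|X_i^Tt|$ on $\mathcal N$. Then $\hat t=\hat\beta-\beta^0$ lies in $\mathcal N$ with probability tending to one. We shall construct $t^*=\beta^*-\beta^0$; it is set to zero wherever the construction is not defined.

(ii) Round $e_i$ with $\lambda=1/4$. Put
$$\Upsilon(t)=n^{-1}\sum X_i\psi(e_i-X_i^Tt),\qquad\Sigma=E\psi'(e_1)\,X^TX/n .$$
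The supremum of $|\psi'(e_1-u)-\psi'(e_1)|$ over $|u|\le\epsilon$, taken where the derivative exists, is bounded and tends to zero almost surely. With the law of large numbers this gives
$$|\Upsilon(t)-\Upsilon(t')+\Sigma(t-t')|\le\omega_n|t-t'|\quad(t,t'\in\mathcal N),\qquad E\omega_n\to0.\tag{2.15}$$
The same holds for $\bar\Upsilon=E(\Upsilon\mid\mathcal G)$, with $E(\omega_n\mid\mathcal G)$ in place of $\omega_n$, and $\bar\Upsilon(0)=O_p(n^{-1/2})$. So, with probability tending to one, $t\mapsto t+\Sigma^{-1}\bar\Upsilon(t)$ is a contraction of $\mathcal N$. Its fixed point $t^*$ is $\mathcal G$-measurable and $\bar\Upsilon(t^*)=0$. On that event, conditional independence gives $E(|\Upsilon(t^*)|^2\mid\mathcal G)\le C\ell^2/n$. Since $\Upsilon(\hat t)=0$, (2.15) yields $\hat t-t^*=O_p(cn^{-1/4})$.

(iii) *Regression quantiles.* Let $\pi_n(e)$ record $e$ itself if $|e|\le\epsilon$, and only its sign otherwise. Then (S1) holds for small $\gamma$. On $\mathcal N$ the residuals with $|e_i|>\epsilon$ keep their signs. So the objective function, less its value at $t=0$, is $\mathcal G$-measurable there. Its lexicographically smallest minimizer $t^*$ over $\mathcal N$ equals $\hat t$ with probability tending to one.

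*LMS.* Let $q^-$ and $q^+$ be quantiles of $|e_1|$ of orders $h/(2n)-n^{-1/4}$ and $h/(2n)+n^{-1/4}$. Call an error *inner* if $|e_i|<q^--2\epsilon$, *outer* if $|e_i|>q^++2\epsilon$, and *marginal* otherwise. Let $\pi_n$ record the class and, for marginal errors, the exact value. An error is marginal with probability $O(n^{-1/4}+\epsilon)$, so (S1) holds for small $\gamma$.

With probability tending to one, $q^-\le|e|_{(h)}\le q^+$. Then, for all $t\in\mathcal N$, the inner absolute residuals are smaller than $|r|_{(h)}$ and the outer ones are larger. If there are $h_0$ inner errors, $|r|_{(h)}$ is thus the $(h-h_0)$-th smallest marginal absolute residual. This function of $t$ is $\mathcal G$-measurable, and we conclude as for regression quantiles.

*LTS.* Let $\mathcal G^0$ be the $\sigma$-field just used for LMS. On the same event, the objective function on $\mathcal N$ has the form
$$\sum_{\rm inner}e_i^2-2\{t^TU-\Xi(t)\},\qquad U=\sum_{\rm inner}X_ie_i,$$
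where $\Xi$ is continuous and $\mathcal G^0$-measurable. The function $\Lambda(x)=\max_{t\in\mathcal N}\{t^Tx-\Xi(t)\}$ is convex and $C\epsilon$-Lipschitz, and every maximizer is a subgradient of $\Lambda$ at $x$.

Refine $\pi_n$ by rounding the inner errors with mesh $\ell=cn^\lambda$, where $\lambda<\kappa/4$ is so small that $cn^{2\lambda}\le1$. Inner errors are bounded, so (S1) still holds. Let $U^*=E(U\mid\mathcal G)$, and let $t^*$ be the lexicographically smallest maximizer at $x=U^*$. Put $\rho=cn^{1/2+2\lambda}\le\sqrt n$. Since $E|U-U^*|^2\le Cn\ell^2$, we have $|U-U^*|\le\rho$ with probability tending to one.

For $x\in\rho\mathbb Z^p$ let $\omega(x)$ be the diameter of the set of all subgradients of $\Lambda$ at points within $2p\rho$ of $x$. Define the lattice point $x_U$ by $U\in x_U+[0,\rho)^p$. Then $|\hat t-t^*|\le\omega(x_U)$ with probability tending to one. With $m=4p^2$ and the coordinate vectors $u_j$,
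$$\omega(x)\le\frac C\rho\sum_{j=1}^p\{\Lambda(x+m\rho u_j)+\Lambda(x-m\rho u_j)-2\Lambda(x)\}.$$
To see this, subtract from $\Lambda$ a supporting affine function at $x$. The difference is nonnegative, and it is bounded by the displayed sum on the convex hull of the points $x\pm m\rho u_j$. This hull contains the ball of radius $4p\rho$ about $x$, which bounds the subgradients on the ball of half that radius.

Along a lattice line in direction $u_j$ the $j$-th second differences telescope, and their sum is at most $C\epsilon\rho$. Hence, for any cube of side $B\sqrt n$,
$$\sum_{x\text{ in the cube}}\omega(x)\le C_B\,\epsilon\,(\sqrt n/\rho)^{p-1}.\tag{2.16}$$

Given $\mathcal G^0$, the inner errors are independent, with a common density whose supremum and support are bounded uniformly in $n$. For two of them, $u(e-e')$ is therefore at distance at least $C^{-1}\min(1,|u|)$ from $2\pi\mathbb Z$ with probability at least $1/2$. So their characteristic function is at most $\exp\{-C^{-1}\min(1,u^2)\}$ in modulus. With probability tending to one the least eigenvalue of $\sum_{\rm inner}X_iX_i^T$ is at least $n/C$. As the carriers are bounded, the conditional characteristic function of $U$ is then at most $\exp\{-C^{-1}n\min(1,|s|^2)\}$ in modulus. Assertion 3 gives
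$$P(x_U=x\mid\mathcal G^0)\le C(\rho/\sqrt n)^p+Ce^{-n/C}\le C(\rho/\sqrt n)^p .$$
By Chebyshev's inequality, $x_U$ lies in the cube of side $B\sqrt n$ centred at $E(U\mid\mathcal G^0)$ with probability at least $1-C/B^2$. Now (2.16) and Markov's inequality yield
$$\omega(x_U)=O_p(\epsilon\rho/\sqrt n)=O_p(cn^{2\lambda-\kappa/2}),$$
and (S2) follows. ∎

## 3. EXAMPLES

Whenever an estimator appears below, the assumptions of Theorem 2 on $f$, $w$ and $c_n$ are in force. We write $g$ for the common value of the $g_i$ at $\beta^0$. Since $\sum s_i=0$,
$$\bar g=\frac1n\sum s_i\{g(\cdot+\delta_i)-g\},\qquad D_n=\frac n4\|\bar g\|^2.\tag{3.1}$$

**EXAMPLE 1.** Let $f$ have bounded variation. Evaluating (2.2), we obtain the following exact conditions for $\mathscr H_n(\beta^0)$ to be asymptotically $N(0,1)$.

| Error density | Necessary and sufficient condition |
|---|---|
| bounded support | $nc_n^{3/2}\to\infty$ |
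| normal | $nc_n^{3/2}/\sqrt{\log n}\to\infty$ |
| tails of exact order $\lvert y\rvert^{-1-a}$, $a>0$ | $nc_n^{3/2+1/(2a)}\to\infty$ |
| Cauchy | $nc_n^2\to\infty$ |

Suppose also that the Fourier transform $\tilde f$ satisfies $\int|u|^{3/2}|\tilde f(u)|^2du<\infty$. By dominated convergence,
$$\sqrt c\,\|g'\|^2\le C\int\sqrt c\,\min(u^2,c^{-2})|\tilde f(u)|^2du\to0 .$$
By (3.1), $D_n\le n\|g'\|^2|\beta-\beta^0|_n^2$. So for any stable estimator with $|\hat\beta-\beta^0|_n=O_p(n^{-1/2})$, the statistic $\mathscr H_n^*(\hat\beta)$ is asymptotically $N(0,1)$ in the whole range (2.10).

For such an estimator $\mathscr H_n(\hat\beta)$ has this limit if and only if (2.2) holds. Indeed, either condition forces $nc^{3/2}\to\infty$, and then Lemma 2 applies with $\tau=o_p(\sqrt c)$.

**EXAMPLE 2.** Let $\hat\beta$ be the LMS-estimator, with a design as in Theorem 3(iii). Let $f$ be absolutely continuous with $\|f'\|<\infty$. Suppose that the difference $n^{-1}\sum s_iX_i$ between the mean carriers of the halves tends to a vector $x$. Suppose also that $n^{1/3}(\hat\beta-\beta^0)$ converges in distribution to some $\vartheta$, as in [5] and [11], and that $P(x^T\vartheta\ne0)>0$.

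Differentiability of translations in $L^2$ and (3.1) give
$$n^{-1/3}D_n(\hat\beta)\to\tfrac14\|f'\|^2(x^T\vartheta)^2\quad\text{in distribution}.$$
Thus $D_n(\hat\beta)=o_p(c^{-1/2})$ exactly when $nc^{3/2}\to0$. On the other hand, $N_n(\hat\beta)=o_p(n\sqrt c)$ requires $nc^{3/2}\to\infty$. Hence *no bandwidth satisfying (2.10) makes $\mathscr H_n(\hat\beta)$ asymptotically $N(0,1)$, while $\mathscr H_n^*(\hat\beta)$ has this limit if and only if $nc_n^{3/2}\to0$.*

**EXAMPLE 3.** Let $f$ have bounded variation, possibly with jumps. Then $\|g(\cdot+\delta)-g\|^2\le C|\delta|$, so $D_n\le Cn|\beta-\beta^0|_n$. For a stable estimator with $|\hat\beta-\beta^0|_n=O_p(n^{-1/2})$, the statistic $\mathscr H_n^*(\hat\beta)$ is therefore asymptotically $N(0,1)$ as soon as $nc_n\to0$.

Such small bandwidths can be necessary. Take errors uniform on $[-1,1]$, $p=1$, $X_i=s_i$, least squares, and a kernel with bounded support. Near $y=-1$ the function $\bar g=g(\cdot+t)-g(\cdot-t)$ has constant sign and integral $2t$, and it is carried by an interval of length $2|t|+Cc$. Hence $D_n\ge nt^2/(2|t|+Cc)$. As $\sqrt n\,\hat t$ has a nondegenerate normal limit, the condition in Theorem 2(a) holds only if $nc_n\to0$.

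**EXAMPLE 4.** Stability cannot be replaced by $\sqrt n$-consistency. Take standard normal errors, $p=1$, $X_i=i/n$ and $nc_n^2\to0$. Let $\hat\beta$ be the least squares estimate if its modulus exceeds $n^{-1/4}$. Otherwise let it be that one of $0$ and $n^{-1/2}$ which gives the smaller value of $\mathscr H_n^*$. This estimator is $\sqrt n$-consistent for every $\beta^0$, and $D_n(\hat\beta)=O_p(1)$.

For $\beta^0=0$, (2.7) and Lemma 5 give
$$\sigma\mathscr H_n^*(\hat\beta)=\min\{V(0),V(n^{-1/2})\}+o_p(1).$$
By (2.6), the covariance of the two variables is in modulus at most
$$Cn^{-2}\sum_{i<j}\int K(z)K\Big(z+\frac{j-i}{n^{3/2}c}\Big)dz+o(1)=o(1).$$
By Lemma 4 both are asymptotically $N(0,\sigma^2)$ with convergent variances, so their squares are uniformly integrable. Their difference therefore does not tend to zero in probability. By (∗), $\mathscr H_n^*(\hat\beta)$ is not asymptotically $N(0,1)$.

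## 4. CONCLUSIONS

Under the assumptions of Theorem 2, the normal approximation to the weighted Hellinger statistic can fail for exactly two reasons. The residuals may occupy too many windows, or the estimation error may separate the densities of residuals in the two halves. Both effects increase the statistic, so they cannot cancel. The first is removed by subtracting the observable term $Q_n$. In Examples 2 and 3 the second is then removed by a smaller bandwidth.

The results concern the level of the test, and we have not studied the power which may be lost with small bandwidths. Nor have we determined the limit law of $H_n(\beta^0)$ under deterministic centring when $nc_n$ stays bounded.
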